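\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\SM}{\mathrm{SM}_T}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dw}{D_{\mathrm{world}}}

\title{Accurate Language Models Hallucinate\\ at Their Own Monofact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Vempala showed that a calibrated language model hallucinates arbitrary facts at least about as often as facts occur exactly once in its training data. Their bound is silent on facts that occur many times, such as references, and they asked whether hallucination rates can be derived from predictive accuracy. We derive such a rate, with matching upper and lower bounds. Take any model whose log-loss is nearly the best possible for its size, and let $-1/T$ be the slope of the best loss as a function of size. For arbitrary facts, we show that a statement which the model generates with probability $z$ is false with probability close to $e^{-Tz}$, even conditioned on all of the model's weights. The hallucination rate is therefore the fraction of statements that occur exactly once among $T$ samples \emph{from the model itself}. The upper bound needs no sparsity, regularity or independence of facts: given enough data, it holds in every world.

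Thus the hallucination rate of such a model can be computed from its scaling law and its own samples, without checking any facts. The rate can be far higher than calibration requires. In a world where every fact has been seen and the model has $95\%$ of the memory needed to store them all, a calibrated model can hallucinate $5\%$ of the time, while every model with nearly optimal loss hallucinates about $98\%$ of the time.
\end{abstract}

\section{Introduction}

Language Models (LMs) often cite articles that do not exist. \citet{kv} gave a statistical explanation for hallucinations on \emph{arbitrary} facts, whose truth cannot be inferred from other facts. A calibrated LM must hallucinate on these at nearly the \emph{monofact rate}, the fraction of training facts that occur exactly once. As they pointed out, this does not explain fabricated references, because most real references occur many times. They suggested limited capacity as a cause. They also asked whether hallucination can be quantified from accuracy, which is what pretraining optimizes, without assuming calibration.

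This paper answers the second question by way of the first. Once the size of a model is taken into account, near-optimal log-loss determines the hallucination rate on arbitrary facts. It even determines how likely each individual statement is to be false.

\paragraph{The price of memory.}
Let $L^*(M)$ be the least log-loss per document attainable, from the available data, by a model stored in $M$ nats of memory. This is an idealized scaling law, and it is a convex function of $M$. Write its slope as $-1/T$. At the margin, one nat of memory buys $1/T$ nats of loss per document, so it pays for itself after $T$ documents. We will see that the model behaves as if it had read a corpus of $T$ documents, even when its training set was much larger.

\paragraph{Setting.}
We use the model of \citet{kv}. A random world determines a distribution over documents. Each document states one \emph{factoid}, and the factoids of positive probability are the facts. The training data consist of $n$ independent documents, and the LM generates without a prompt. We add only that the learner must write its LM down as a string, whose length is the model's size. We write $g(y)$ for the probability that the LM states factoid $y$, in any wording.

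\paragraph{Results.}
Consider any learning algorithm whose loss is within $\delta$ of the best possible at its size. For a sparse type of arbitrary facts, with any profile of frequencies, Corollary~\ref{cor:law} shows that
\begin{equation}\label{eq:intro1}
\Pr[\,y\text{ is false}\mid\text{the model's weights}\,]\;\approx\;e^{-Tg(y)} .
\end{equation}
The error, averaged over the model's generations, is $O(\sqrt\delta)$ plus terms that vanish for large models and sparse facts. Moreover,
\begin{equation}\label{eq:intro2}
\text{Hallucination rate}\;\approx\;\sum_y g(y)e^{-Tg(y)}\;\approx\;\frac{\text{Number of factoids seen once in $T$ generations}}{T}.
\end{equation}
This is the Good-Turing estimator, applied to the LM's output.

The inequality ``$\le$'' in \eqref{eq:intro1} and \eqref{eq:intro2} holds in \emph{every} world once $n\gg T\log n$ (Theorem~\ref{thm:ceiling}). Facts may be systematic, correlated or dense. Appendix~\ref{sec:gen} extends it to documents with many overlapping facts.

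We also compute two rates explicitly. With equally frequent facts, a nearly optimal model that is $b$ nats per fact short of storing them all tells the truth with probability at most about $e^{1-b}$, however many nats per fact it does have (Theorem~\ref{thm:flat}). And under the assumptions of \citet{kv}, a model that nearly optimally compresses its training set hallucinates at their monofact rate, with no calibration hypothesis (Theorem~\ref{thm:mdl}).

\paragraph{Why an exponential.}
Here is the intuition. Consider the factoids to which the model gives probability $z$, and suppose a fraction $\phi$ of them are false. A random list of $r$ of them is entirely false with probability about $\phi^r$. By searching through pseudorandom lists, the learner can therefore name $r$ falsehoods at a cost of $\ln(1/\phi)$ nats each. Suppressing them lowers the loss by $z$ each. This is a good trade unless $\ln(1/\phi)\ge Tz$, whatever the world is like.

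For arbitrary facts the trade also runs backwards. Planting random falsehoods at probability $z$ raises the loss by $z$ each. But the resulting model says less about the world, so it can be stored in less memory, and the refund is again $\ln(1/\phi)$ each. This is a good trade unless $\ln(1/\phi)\le Tz$. At an optimum neither trade helps, and $\phi=e^{-Tz}$.

\paragraph{Interpretation.}
A fact of probability $1/T$ occurs about $n/T$ times in training, and this number can be large. Facts at least this rare contribute to hallucination just as monofacts do (Corollary~\ref{cor:rare}), which offers an explanation for fabricated references. More frequent facts are also affected. The cheapest way to store them admits some false statements, which the model then rates as highly as the true ones.

The law also says how to make such a model factual: abstain unless $g(y)\ge\ln(1/\eps)/T$. The hallucination rate then falls to about $\eps$ or less in every world, and no labels are needed to set the threshold. For arbitrary facts, no inspection of the weights gives an appreciably better filter.

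For a sense of scale, combine the fit of \citet{hoffmann}, in which $P$ parameters contribute $406P^{-0.34}$ nats of loss per token, with the estimate of two bits per parameter of \citet{azl}. At $P=10^{10}$, this makes $T$ about $2.5\times10^{11}$ tokens of text. This is only an illustration, since we do not know how close trained networks are to optimal.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:model} defines the model. Section~\ref{sec:guarantees} states the guarantees, which rest on two theorems proved in Sections~\ref{sec:ceiling} and~\ref{sec:floor}. Section~\ref{sec:explicit} computes the two explicit rates, Section~\ref{sec:corproofs} proves the corollaries, and Section~\ref{sec:conclusions} discusses limitations. Appendix~\ref{sec:gen} treats multiple facts per document, noisy data and paraphrases.

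\section{Related work}\label{sec:related}

\citet{good} introduced the singleton estimate of unseen probability, and \citet{kv} connected it to hallucination. \citet{knvz} extend their lower bound to prompts through a reduction from classification, and observe that local optimality of log-loss yields the calibration they need. \citet{das} obtain lower bounds under weaker regularity assumptions. The missing-mass bounds in these works vanish once every fact has been observed. The matching upper bounds of \citet{kv} and \citet{knvz} concern specially built learners, as do those of \citet{wu}, who assume that the facts come from a class of finite VC dimension. Our bounds apply to every nearly optimal learner.

\paragraph{Limited memory.}
The closest work is that of \citet{guoli}. They determine the memory needed to test membership in a sparse random set, and show that the tester with the best classification log-loss gives some non-facts the same confidence as facts. The insight that an optimal use of memory includes confident falsehoods is theirs. Their error measure is the false-positive rate on uniformly random non-facts, and their facts are equally weighted. \citet{xu} extend this approach to worlds with rules, and \citet{wang} give a rate-distortion lower bound for random question-answer tables. \citet{pan} derive scaling laws from compression, and \citet{gu} show that the marginal value of capacity sets a frequency below which facts are not learned. Corollary~\ref{cor:rare} is a counterpart of that threshold for hallucination. To our knowledge, the law \eqref{eq:intro1}, its Good-Turing form \eqref{eq:intro2}, and their validity as upper bounds in every world are new.

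\paragraph{Rate-distortion theory.}
Our tools come from information theory. For an exact optimum with unlimited data, the upper bound can be derived from the classical optimality conditions for rate-distortion functions \citep{csiszar}. We give a constructive argument that tolerates approximate optima and finite data. The refund obtained by adding noise is the bits-back idea of \citet{hinton}. The counting in Theorem~\ref{thm:flat} goes back to \citet{carter}, and is related to the covering of point processes \citep{lapidoth,shende}.

\paragraph{Detecting hallucinations.}
A common heuristic distrusts statements that a model rarely repeats \citep{manakul,farquhar}. For prompts with a single correct answer, calibration justifies it. In open-ended generation there are many true statements, each of tiny probability, and calibration alone does not say how small is too small. Equation~\eqref{eq:intro1} supplies the conversion from probability of generation to probability of truth.

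\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Notation and standard inequalities}
We write $\Delta(X)$ for the distributions on $X$, and $(z)_+=\max(z,0)$. Entropy $\Ent$, divergence $\KL$, mutual information $I$ and message lengths are all measured in nats. All maps are assumed measurable. We use Pinsker's inequality $\|P-Q\|_{\mathrm{TV}}\le\sqrt{\KL(P\|Q)/2}$ and the variational inequality
\begin{equation}\label{eq:dv}
\KL(P\|Q)\ge\E_P[G]-\ln\E_Q[e^G],
\end{equation}
which holds for every bounded $G$, with equality when $P\propto Qe^G$. For $\theta\ge0$ and $\eps\in[0,1]$, comparing power series gives $e^{\eps\theta}-1-\eps\theta\le\eps^2(e^\theta-1-\theta)\le\eps^2\theta e^\theta/2$. Hence
\begin{equation}\label{eq:elem}
e^{-\theta}(e^{\eps\theta}-1)\le\eps\theta e^{-\theta}+\eps^2\theta/2 .
\end{equation}

\subsection{Sending a sample}
The following result turns divergence into message length. It is due to \citet{harsha} for discrete spaces. For general spaces it follows from the Poisson representation of \citet{li}, with the index written in Elias's prefix code.

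\begin{lemma}[Channel simulation]\label{lem:sim}
There is an absolute constant $c_0\ge0$ with the following property. For every distribution $Q$ on a Polish space there is a decoder, which depends only on $Q$ and uses a public random seed. For every distribution $P$, an encoder that knows $P$ and the seed can make this decoder output an exact sample from $P$, by sending a prefix-free message of expected length at most
\[
\KL(P\|Q)+2\ln\bigl(\KL(P\|Q)+1\bigr)+c_0 .
\]
\end{lemma}

In particular, let $(S,W)$ be jointly distributed. Take $Q$ to be the law of $W$ and $P$ its law given $S$. By Jensen's inequality, an encoder that knows $S$ can send $W$ with expected length at most $I(S;W)+2\ln(I(S;W)+1)+c_0$.

\section{The model}\label{sec:model}

Let $X$ be a finite set of documents, $Y$ a finite set of factoids, and $f:X\to Y$ the map from a document to the factoid it states. A language distribution $D_L\in\Delta(X)$ is drawn from a world distribution $\Dw$, and $p\in\Delta(Y)$ is the law of $f(x)$ for $x\sim D_L$. The facts are $F=\{y: p(y)>0\}$ and the hallucinations are $H=Y\setminus F$.

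The training data $S$ consist of $n$ independent samples from $D_L$. Let $U\supseteq H$ be the set of factoids that do not occur in $S$. We allow $n=\infty$, meaning that $S=D_L$ and $U=H$. Table~\ref{tab:notation} lists the notation.

\subsection{Size and accuracy}
An \emph{algorithm} $\A$ has a public random seed $\omega$, independent of the world and the data. Its \emph{encoder} reads $S$ and $\omega$, may use private randomness, and writes a binary string $w$. For each seed, the possible strings form a prefix-free set. Its \emph{decoder} maps the \emph{weights} $Z=(w,\omega)$ to an LM $D_{LM}\in\Delta(X)$. For a neural network, $w$ is the parameter file and the decoder is the architecture. Let $g\in\Delta(Y)$ be the law of $f(x)$ for $x\sim D_{LM}$, so that $g(H)$ is the hallucination rate. Define
\[
\loss(\A)=\E\sum_xD_L(x)\ln\frac1{D_{LM}(x)},\qquad \size(\A)=\ln2\cdot\E|w| .
\]
Since $I(S;Z)\le\Ent(w\mid\omega)$, Kraft's inequality gives
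\begin{equation}\label{eq:kraft}
I(S;Z)\le\size(\A).
\end{equation}

\begin{definition}[Near-optimality]\label{def:opt}
For $T>0$ and $\delta\ge0$, algorithm $\A$ is $(T,\delta)$-\emph{optimal} if, for every algorithm $\A'$ with the same training data,
\[
\loss(\A)+\frac{\size(\A)}{T}\le\loss(\A')+\frac{\size(\A')}{T}+\delta .
\]
\end{definition}

This covers algorithms that simply do well at a given size. Let $L^*(M)$ be the infimum of the loss over algorithms of size at most $M$. It is convex, because the seed can choose between two algorithms. Suppose $-1/T$ is a subgradient of $L^*$ at $M$. Then every $\A'$ has $\loss(\A')\ge L^*(M)-(\size(\A')-M)/T$. So \emph{every algorithm of size at most $M$ and loss at most $L^*(M)+\delta$ is $(T,\delta)$-optimal}. If instead $L^*$ is flat at $M$, such an algorithm is $(T,\delta+M/T)$-optimal for every $T$.

A \emph{selector} is a set $B\subseteq Y$ that may depend in any way on the weights $Z$. Examples are a fixed topic, a range of values of $g$, or the factoids flagged by a probe. The \emph{self-monofact rate} on $B$ is
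\[
\SM(B)=\sum_{y\in B}g(y)e^{-Tg(y)} .
\]
To estimate it, generate a $\mathrm{Poisson}(T)$ number of documents, count the factoids of $B$ that appear exactly once, and divide by $T$. The count is a sum of independent indicators, so the estimate is unbiased and has variance at most $1/T$.

\subsection{Arbitrary facts}
A lower bound needs an assumption, since an LM can generate a vast number of systematic facts without error.

\begin{definition}[Arbitrary type]\label{def:type}
For $\rho\in(0,1)$, a set $V\subseteq Y$ with $|V|\ge2$ is a $\rho$-\emph{sparse arbitrary type} if:
\begin{enumerate}
\item each $y\in V$ is stated by exactly one document, which we identify with $y$;
\item $\Dw$ is invariant under permutations of $V$; and
\item $|F\cap V|\le\rho|V|$ with probability $1$.
\end{enumerate}
\end{definition}

The permuted power-law world of \citet{kv} is an example with $V=Y$. More generally, one may choose any list of frequencies and assign them to random elements of $V$. The list may be random and correlated with the rest of the language, and the rest of the language is unrestricted. Thus references may compete for memory with grammar, arithmetic and other types of facts. Appendix~\ref{sec:gen} relaxes the first condition.

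\begin{table}[t]
\centering
\begin{tabular}{rl}
\toprule
Symbol & Meaning\\\midrule
$p,\ g$ & Factoid distributions of the world and of the LM\\
$F,\ H,\ U$ & True, false and unobserved factoids\\
$S,\ Z$ & Training data and weights\\
$1/T$ & Loss per document saved by a marginal nat of memory\\
$\delta$ & Distance from optimality, in nats per document\\
$B,\ \SM(B)$ & A selector and its self-monofact rate\\
$V,\ \rho$ & An arbitrary type and its sparsity\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Guarantees}\label{sec:guarantees}

Fix a $(T,\delta)$-optimal algorithm $\A$ of size $M$. Our bounds contain a coding term
\[
\tau=\frac{2\ln(M+2T+1)+c_0+1}{T}.
\]
Comparison with the uniform LM gives $M\le T(\ln|X|+\delta)$, so $\tau=\tilde O(1/T)$. The upper bounds also contain a data term $\xi$, for which any applicable line below may be used:
\begin{equation}\label{eq:xi}
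\xi=\begin{cases}
0 & \text{if } n=\infty,\\
T(1+\ln n)/n & \text{in every world},\\
T/\bigl((1-\rho)|V|\bigr) & \text{for factoids in a $\rho$-sparse arbitrary type $V$, for every $n$.}
\end{cases}
\end{equation}
We assume $\xi\le1/2$ wherever $\xi$ appears. The errors in the upper and lower bounds are, respectively,
\[
\alpha_+=2\sqrt{\delta+\tau}+\xi\ln\frac e\xi,\qquad
\alpha_-=2\sqrt{\delta+\tau+4\sqrt{\frac{\ln|V|}{T}}}+6\rho\ln\frac e\rho,
\]
where $0\ln(e/0)=0$. Let $\alpha=\alpha_++\alpha_-$. The main result is the following.

\begin{corollary}\label{cor:law}
Let $V$ be a $\rho$-sparse arbitrary type. For \emph{every} $(T,\delta)$-optimal algorithm,
\[
\E\sum_{y\in V}g(y)\,\Bigl|\Pr[y\in H\mid Z]-e^{-Tg(y)}\Bigr|\le\alpha
\qquad\text{and}\qquad
\E\,\bigl|g(H\cap V)-\SM(V)\bigr|\le2\alpha .
\]
\end{corollary}

The first inequality conditions on all of the weights. It implies that a filter which keeps the factoids in a selector $B\subseteq V$ lets through expected false mass $\E\SM(B)\pm\alpha$. For a given expected mass kept, $\E\SM(B)$ is minimized by keeping the factoids with the largest $g(y)$. So thresholding $g$ is the best filter, up to $2\alpha$.

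One direction holds without any assumption on the facts.

\begin{corollary}\label{cor:every}
For \emph{every} $\Dw$ and every $(T,\delta)$-optimal algorithm,
\[
\E\bigl(g(H)-\SM(Y)\bigr)_+\le\alpha_+ .
\]
For $\eps\in(0,1)$, the LM that abstains whenever it draws a factoid with $g(y)<\ln(1/\eps)/T$ has expected hallucination rate at most $\eps+\alpha_+$.
\end{corollary}

The next statement relates the rate to frequencies in the world. It concerns unlimited data, where there are no missing facts.

\begin{corollary}\label{cor:rare}
Let $n=\infty$ and let $V$ be a $\rho$-sparse arbitrary type. For every $(T,\delta)$-optimal algorithm,
\[
\E\,g(H\cap V)\ge\E\,p\bigl(\{y\in V:p(y)\le1/T\}\bigr)-3\alpha^{1/3}.
\]
\end{corollary}

\subsection{Analysis approach}
The corollaries come from two inequalities that hold for all selectors.

\begin{theorem}[Upper bound]\label{thm:ceiling}
For every $\Dw$, every $(T,\delta)$-optimal algorithm and every selector $B$,
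\[
\E\bigl(g(H\cap B)-\SM(B)\bigr)_+\le\alpha_+ .
\]
The third line of \eqref{eq:xi} may be used when $B\subseteq V$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:floor}
Let $V$ be a $\rho$-sparse arbitrary type. For every $n$, every $(T,\delta)$-optimal algorithm and every selector $B\subseteq V$,
\[
\E\bigl[\SM(B)-g(H\cap B)\bigr]\le\alpha_- .
\]
\end{theorem}

Neither proof needs to identify the optimal model. Each starts from an algorithm that violates the bound and builds a better one, using one of the two trades described in the introduction. We will also use the fact that near-optimality implies a form of calibration.

\begin{lemma}\label{lem:cal}
Suppose that no algorithm of the same size as $\A$ has loss below $\loss(\A)-\delta$, as holds when $\A$ is $(T,\delta)$-optimal. Let $\bar p=\E[p\mid Z]$. Then $\E\|\bar p-g\|_{\mathrm{TV}}\le\sqrt{\delta/2}$.
\end{lemma}
\begin{proof}
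Keep the encoder and decode to $\bar D=\E[D_L\mid Z]$. The loss falls by $\E\KL(\bar D\|D_{LM})\ge\E\KL(\bar p\|g)$, so the latter is at most $\delta$. Apply the inequalities of Pinsker and Jensen.
\end{proof}

\section{Proof of Theorem \ref{thm:ceiling}}\label{sec:ceiling}

Fix $t\in(0,1/2]$. A \emph{patch} is a set $R\subseteq Y$. To apply it to an LM, multiply by $t$ the probability of every document whose factoid lies in $R$, and renormalize. On test documents with factoid distribution $q$, this lowers the log-loss by
\[
\gain(R)=-\ln\bigl(1-(1-t)g(R)\bigr)-q(R)\ln(1/t).
\]
The next lemma concerns a single LM and involves no distribution over worlds.

\begin{lemma}\label{lem:patch}
Let $g,q\in\Delta(Y)$, $B\subseteq Y$ and $\eps\in[0,1]$, and put
\begin{equation}\label{eq:d}
d=\sum_{y\in B}g(y)\Bigl(t^{Tq(y)}-e^{-(1-t)Tg(y)}\Bigr).
\end{equation}
There are distributions $P$ and $Q$ on patches, with $Q$ not depending on $q$, such that
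\[
\E_{R\sim P}[\gain(R)]-\frac{\KL(P\|Q)}{T}\ge(1-t)\Bigl(\eps d-\frac{\eps^2}{2}\Bigr).
\]
If $d\ge0$, then also $\KL(P\|Q)\le2T$.
\end{lemma}
\begin{proof}
For $y\in B$ let $\theta_y=(1-t)Tg(y)$ and $c_y=e^{-\theta_y}(e^{\eps\theta_y}-1)$. Under $Q$, each $y\in B$ belongs to $R$ independently with probability $c_y/(1+c_y)$, and no other factoid does. Define
\[
G(R)=\sum_{y\in R}\bigl(\theta_y-Tq(y)\ln(1/t)\bigr).
\]
Since $-\ln(1-u)\ge u$, we have $T\cdot\gain(R)\ge G(R)$. Let $P\propto Qe^G$. By the equality case of \eqref{eq:dv},
\begin{align*}
\E_P[G]-\KL(P\|Q)=\ln\E_Q[e^G]
&=\sum_{y\in B}\Bigl[\ln\bigl(1+t^{Tq(y)}(e^{\eps\theta_y}-1)\bigr)-\ln(1+c_y)\Bigr]\\
&\ge\sum_{y\in B}\Bigl[\eps\theta_yt^{Tq(y)}-c_y\Bigr]\\
&\ge(1-t)T\Bigl(\eps d-\frac{\eps^2}2\Bigr).
\end{align*}
The first inequality uses $\ln(1+v(e^u-1))\ge vu$ for $v\in[0,1]$, which holds by concavity in $v$. The second uses \eqref{eq:elem} and $\sum_y\theta_y\le(1-t)T$. Finally $G\le T$, so for $d\ge0$ the same display gives $\KL(P\|Q)\le T+T/2$.
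\end{proof}

The quantity $e^{-(1-t)Tg(y)}$ is the generating function of a Poisson variable with mean $Tg(y)$. So the following lemma compares $Tq(y)$ with the number of times $y$ would occur in $T$ generations.

\begin{lemma}\label{lem:pgf}
Let $\A$ be $(T,\delta)$-optimal, let $B$ be a selector, and define $d$ by \eqref{eq:d} with $q=\E[p\mid S]$. Then $\E(d)_+\le2\sqrt{\delta+\tau}$.
\end{lemma}
\begin{proof}
Let $\eps=\E(d)_+\in[0,1]$. Algorithm $\A'$ runs $\A$ and appends one bit saying whether $d>0$. If so, it uses Lemma~\ref{lem:sim} with a fresh seed to append a patch $R\sim P$, which the decoder applies. This is possible because $Q$ is determined by $Z$, and $P$ by $S$ and $Z$.

Given $S$, the weights and the patch are independent of $p$. So conditioned on $(S,Z,R)$, the expected loss falls by exactly $\gain(R)$. The extra bit and the overhead of Lemma~\ref{lem:sim} together cost at most $T\tau$ nats. Definition~\ref{def:opt} and Lemma~\ref{lem:patch} now give
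\[
\delta+\tau\ge(1-t)\,\E\Bigl[\one_{d>0}\Bigl(\eps d-\frac{\eps^2}2\Bigr)\Bigr]\ge(1-t)\frac{\eps^2}{2}\ge\frac{\eps^2}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
For every $y$ we have
\[
\one_{y\in H}\le\one_{y\in U}\le t^{Tq(y)}+\one_{y\in U}\,Tq(y)\ln(1/t).
\]
Also $e^{-(1-t)Tg(y)}\le e^{-Tg(y)}+t$, because $u^{1-t}\le(1-t)u+t$ for $u\ge0$. Multiply both inequalities by $g(y)$ and sum over $B$ to get
\begin{equation}\label{eq:ceil}
g(H\cap B)-\SM(B)\le d+t+\ln(1/t)\cdot T\max_{y\in U\cap B}q(y),
\end{equation}
where an empty maximum is $0$. We check that $T\,\E\max_{y\in U\cap B}q(y)\le\xi$ in each case of \eqref{eq:xi}.

If $n=\infty$, then $q$ vanishes on $U$. For finite $n$, a factoid with $p(y)>(\ln n)/n$ is unobserved with probability at most $1/n$. Hence
\[
\E\max_{y\in U}q(y)\le\E\max_{y\in U}p(y)\le\frac{\ln n}n+\E\sum_{y:\,p(y)>(\ln n)/n}p(y)\one_{y\in U}\le\frac{1+\ln n}{n}.
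\]
If $B\subseteq V$, then the posterior given $S$ is invariant under permutations of $U\cap V$. So $q(y)\le1/|U\cap V|\le1/((1-\rho)|V|)$ on that set.

Take positive parts and expectations in \eqref{eq:ceil}, apply Lemma~\ref{lem:pgf}, and set $t=\xi$. When $\xi=0$, let $t\to0$.
\end{proof}

This proof compares $\A$ only with patched copies of itself. Theorem~\ref{thm:ceiling} therefore holds under a much weaker hypothesis, namely that no appended patch lowers $\loss+\size/T$ by more than $\delta$. In that form it applies to one fixed world and to architectures that are far from globally optimal.

\section{Proof of Theorem \ref{thm:floor}}\label{sec:floor}

Let $K=|V|$, $\gamma=\sqrt{(\ln K)/T}$, and $d=\SM(B)-g(H\cap B)$. We may assume $\gamma\le1$, since otherwise $\alpha_->1$. Fix $\eps\in(0,1/2]$. We add random \emph{decoys} to the model and show that the result is cheaper to store.

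\paragraph{Symmetrization.}
Modify $\A$ as follows. Draw a uniformly random permutation of $V$ from the seed, apply it to the training data, run $\A$, and apply the inverse permutation to the LM and the selector. Because $\Dw$ is invariant, the loss, the size and $\E[d]$ are unchanged. So we may assume that the joint law of $(D_L,S,D_{LM},B)$ is invariant under permutations of $V$.

\paragraph{Binning.}
Call $y\in V$ \emph{light} if $g(y)\le2/K$. At least $K/2$ elements are light. Let $z_j=(2/K)(1+\gamma)^j$ and $J=\lceil\ln(K/2)/\ln(1+\gamma)\rceil$. Then $z_J\ge1$ and
\[
J\le\frac{\ln K}{\ln(1+\gamma)}\le\frac{2\ln K}{\gamma}=2\gamma T.
\]
For $j=1,\dots,J$ define
\[
B_j=\{y\in B:z_{j-1}<g(y)\le z_j\},\qquad m_j=|B_j|,\qquad u_j=|B_j\cap H|,\qquad\theta_j=Tz_j,
\]
and let $\hat d=\sum_jz_j(m_je^{-\theta_j}-u_j)$.

Write $d=\sum_{y\in B}g(y)(e^{-Tg(y)}-\one_{y\in H})$. Among light elements only facts contribute positively, and they contribute at most $\rho K\cdot2/K=2\rho$. For the other elements, the map $z\mapsto z(e^{-Tz}-\one_{y\in H})$ is $2$-Lipschitz, and rounding $g(y)$ up to $z_j$ moves it by at most $\gamma g(y)$. Therefore
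\begin{equation}\label{eq:round}
\hat d\ge d-2\gamma-2\rho .
\end{equation}

\paragraph{Adding decoys.}
Let $r_j=\lfloor\eps m_j\theta_je^{-\theta_j}\rfloor$. Since $\sum_jm_j\theta_j\le2T$ and $\theta e^{-\theta}\le1/e$,
\begin{equation}\label{eq:r}
\sum_jr_j\le2\eps T\qquad\text{and}\qquad\sum_jr_j\theta_j\le\eps T .
\end{equation}
Also $\sum_jr_j\le\sum_jm_j\le K/2$. So we can use fresh randomness to choose disjoint sets $R_1,\dots,R_J$ of light elements, uniformly subject to $|R_j|=r_j$. Let $R=(R_1,\dots,R_J)$ and $B'_j=B_j\cup R_j$.

Let $\nu$ be the measure on $X$ that equals $z_j$ on each element of $B'_j$ and agrees with $D_{LM}$ elsewhere. Put $Z'=(\nu,B'_1,\dots,B'_J)$. The competing algorithm $\A'$ uses Lemma~\ref{lem:sim} to send a sample of $Z'$ given $S$, and decodes it to $\nu/\nu(X)$.

We have $\nu\ge D_{LM}$ pointwise and $\nu(X)\le1+\gamma+\sum_jr_jz_j$. Thus
\begin{equation}\label{eq:lossup}
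\loss(\A')\le\loss(\A)+\gamma+\E\sum_jr_jz_j .
\end{equation}
The pair $(Z',R)$ depends on $S$ only through $Z$, so $I(S;Z',R)\le M$ by \eqref{eq:kraft}. It is also independent of $H$ given $S$, so $I(S;R\mid Z')\ge I(H;R\mid Z')$. By the chain rule,
\begin{equation}\label{eq:sizedown}
\size(\A')\le I(S;Z')+T\tau\le M-I(H;R\mid Z')+T\tau .
\end{equation}
It remains to bound the refund $I(H;R\mid Z')$. It is large because the decoys cannot be recognized from $Z'$ alone, while someone who knows the truth can rule out the facts.

\begin{lemma}\label{lem:refund}
$\displaystyle\frac{I(H;R\mid Z')}{T}\ge\E\sum_jr_jz_j+\eps\E[\hat d]-\eps^2-2\gamma-4\eps\rho\ln\frac e\rho$.
\end{lemma}
\begin{proof}
The size $|B'_j|=m_j+\lfloor\eps m_j\theta_je^{-\theta_j}\rfloor$ is strictly increasing in $m_j$, so $Z'$ determines $m_j$ and $r_j$. The joint law of $(Z',R)$ is invariant under permutations of $V$, and permutations within the sets $B'_j$ fix $Z'$. Hence, given $Z'$, the $R_j$ are independent uniformly random $r_j$-subsets of the $B'_j$. Call this conditional law $Q$.

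Let $v_j(y)=e^{\theta_j}$ for $y\in H$ and $v_j(y)=\rho$ for $y\in F$. Put $G(R)=\sum_j\sum_{y\in R_j}\ln v_j(y)$. Applying \eqref{eq:dv} conditionally on $(H,Z')$ gives
\begin{equation}\label{eq:refund}
I(H;R\mid Z')\ge\E[G(R)]-\E\ln\E_Q[e^G].
\end{equation}

For the first term, condition on $Z$ and $F$. Each decoy is uniform among at least $K/2$ elements, so it is a fact with probability at most $2\rho$. By \eqref{eq:r},
\[
\E[G(R)]\ge\E\sum_jr_j\theta_j-2\rho\,\E\sum_jr_j\Bigl(\theta_j+\ln\frac1\rho\Bigr)\ge\E\sum_jr_j\theta_j-\eps\rho T\Bigl(2+4\ln\frac1\rho\Bigr).
\]

For the second term, ignore empty bins and let $\mu_j$ be the average of $v_j$ over $B'_j$. Then $\mu_j\le e^{\theta_j}(u_j+r_j)/m_j+\rho$. By Maclaurin's inequality, the average product of $v_j$ over the $r_j$-subsets of $B'_j$ is at most $\mu_j^{r_j}$. Using $\ln\mu\le\mu-1$, then $r_je^{\theta_j}/m_j\le\eps\theta_j$, and then \eqref{eq:r} and the definition of $r_j$,
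\begin{align*}
\ln\E_Q[e^G]\le\sum_jr_j(\mu_j-1)
&\le\eps\sum_j\theta_j(u_j+r_j)+\rho\sum_jr_j-\sum_jr_j\\
&\le\eps\sum_j\theta_ju_j+\eps^2T+2\eps\rho T-\eps\sum_jm_j\theta_je^{-\theta_j}+J\\
&=-\eps T\hat d+\eps^2T+2\eps\rho T+J .
\end{align*}
Substitute both bounds into \eqref{eq:refund}, divide by $T$, and use $J\le2\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $\beta=\E[d]-6\rho\ln(e/\rho)$, so that $\beta\le1$. Apply Definition~\ref{def:opt} to $\A'$, using \eqref{eq:lossup}, \eqref{eq:sizedown} and Lemma~\ref{lem:refund}. The terms $\E\sum_jr_jz_j$ cancel, leaving
\[
\delta+\tau+3\gamma\ge\eps\E[\hat d]-\eps^2-4\eps\rho\ln\frac e\rho\ge\eps\beta-\eps^2-\gamma .
\]
The last step uses \eqref{eq:round} and $\eps\le1/2$. If $\beta\le0$ there is nothing to prove. Otherwise take $\eps=\beta/2$, which gives $\beta\le2\sqrt{\delta+\tau+4\gamma}$.
\end{proof}

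\section{Explicit hallucination rates}\label{sec:explicit}

\subsection{Accuracy can force far more hallucination than calibration}

In the \emph{flat world}, $X=Y$ has $K$ elements, $f$ is the identity, $F$ is a uniformly random subset of size $N$ with $1\le N<K$, and $p$ is uniform on $F$. Let $s=\ln(K/N)$. Storing $F$ takes $\ln\binom KN$ nats, which lies between $Ns$ and $N(s+1)$. Let $h$ denote the binary entropy function, and let
\[
\eta=\frac{2\ln(N\ln K+1)+c_0+\ln(8N)}{N}.
\]

\begin{theorem}\label{thm:flat}
In the flat world with $n=\infty$, let $b>0$ and $M=\ln\binom KN-bN\ge0$. Let $a\in(0,1)$ solve $h(a)/a=b$. Then $a\le e^{1-b}$, and:
\begin{enumerate}
\item Every algorithm of size at most $M$ and loss at most $L^*(M)+\delta$ satisfies
\[
\bigl|\E\,g(H)-(1-a)\bigr|\le2\delta+4\eta+\sqrt{\delta/2}.
\]
\item Some algorithm of size at most $M$ has $g(H)\le(b+\eta)/s+1/N$ and is exactly calibrated in the sense of \citet{kv}: $g$ is obtained by averaging $p$ over the cells of a partition.
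\end{enumerate}
\end{theorem}

For $s=100$, $b=5$, large $N$ and small $\delta$, these are the rates of $98\%$ and $5\%$ quoted in the abstract.

\begin{proof}
Write $\psi(a)=h(a)/a=\ln(1/a)+\chi(a)$, where
\[
\chi(a)=-\frac{1-a}a\ln(1-a)=1-\sum_{i\ge1}\frac{a^i}{i(i+1)} .
\]
On $[0,1]$ the function $\chi$ is concave, is at most $1$, and has slope at most $-1/2$. So $\psi$ decreases from $\infty$ to $0$, the solution $a$ is unique, and $a\le e^{1-b}$.

We first bound $L^*(M)$. Let $m=\min(K,\lceil Ne^\eta/a\rceil)$. Send a uniformly random $m$-element superset of $F$, and decode to the uniform distribution on it. If $m=K$, no message is needed. Otherwise the superset has mutual information $\ln\binom KN-\ln\binom mN$ with $F$. The bound $\binom mN\ge e^{mh(N/m)}/\sqrt{8N}$ \citep[Lemma 17.5.1]{cover} gives
\[
\ln\binom mN\ge N\psi(N/m)-\ln(8N)\ge N(b+\eta)-\ln(8N).
\]
By Lemma~\ref{lem:sim} the size is at most $M$. Hence $L^*(M)\le\ln m\le\ln(N/a)+2\eta$.

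Now take any algorithm as in part 1, and let $a_y=\Pr[y\in F\mid Z]$. Then $\bar p(y)=\E[p(y)\mid Z]=a_y/N$. Let $A=a_y$ for a factoid $y$ drawn from $\bar p$. By \eqref{eq:kraft} and subadditivity of entropy,
\[
M\ge I(F;Z)\ge\ln\binom KN-\E\sum_yh(a_y)=\ln\binom KN-N\,\E\psi(A).
\]
So $\E\psi(A)\ge\psi(a)$. The loss is at least $\E\,\Ent(\bar p)=\ln N+\E\ln(1/A)$. With $\delta'=\delta+2\eta$, it follows that
\[
\E\ln(1/A)\le\ln(1/a)+\delta'\qquad\text{and therefore}\qquad\E\chi(A)\ge\chi(a)-\delta' .
\]
By Jensen's inequality, the first bound gives $\E A\ge ae^{-\delta'}\ge a-\delta'$. The second gives $\chi(\E A)\ge\chi(a)-\delta'$, and so $\E A\le a+2\delta'$. Finally, $\E\,g(F)=\E\sum_yg(y)a_y$ and $\E A=\E\sum_y\bar p(y)a_y$. These differ by at most $\sqrt{\delta/2}$ by Lemma~\ref{lem:cal}. This proves part 1.

For part 2, let $j=\min(N,\lceil(b+\eta)N/s\rceil)$ and send a uniformly random $(N-j)$-subset of $F$. If $j=N$, no message is needed. Otherwise the mutual information is
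\[
\ln\binom KN-\ln\binom{K-N+j}{j}\le\ln\binom KN-js\le M-\eta N,
\]
so the size is at most $M$ by Lemma~\ref{lem:sim}. The decoder gives probability $1/N$ to each element sent, and spreads the remaining $j/N$ uniformly over the other elements. This averages $p$ over at most two cells, and $g(H)\le j/N$.
\end{proof}

To compare with the general law, ignore $\eta$ and differentiate the loss $\ln(N/a)$ and the size $\ln\binom KN-N\psi(a)$ in $a$. This gives $T=cN$ with $a=1-e^{-ca}$, which is \eqref{eq:intro1} at $g(y)=a/N$. So the probability of a true generation is the survival probability of a branching process with $\mathrm{Poisson}(c)$ offspring. When each fact would occur twice on average in $T$ documents, about $20\%$ of the generations are false.

\subsection{Compressing the corpus gives the monofact rate}

For finite $n$, let $\widehat{MF}$ be the number of factoids that occur exactly once in $S=(x_1,\dots,x_n)$, divided by $n$. The length of the two-part code for the corpus is
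\[
\mathrm{CL}(\A)=\size(\A)+\E\sum_{i=1}^n\ln\frac1{D_{LM}(x_i)} .
\]
Dividing by $n$ gives the objective of Definition~\ref{def:opt}, with $T=n$ and with training loss in place of test loss.

\begin{theorem}\label{thm:mdl}
Suppose that $\Pr[y\in F\mid S]\le\rho$ for all $S$ and all $y\in U$. If $\mathrm{CL}(\A)\le\inf_{\A'}\mathrm{CL}(\A')+n\delta$, then
\[
\E\,\bigl|g(H)-\widehat{MF}\bigr|\le\rho+\sqrt{18\left(\delta+\frac{2\ln(n\ln|X|+1)+c_0+2}{n}\right)} .
\]
\end{theorem}

The sparsity and regular-facts assumptions of \citet{kv}, with parameters $s$ and $r$, imply the hypothesis with $\rho=re^{-s}$.

\begin{proof}
Let $\kappa=2\ln(n\ln|X|+1)+c_0$. Consider the algorithm that sends a sample from the posterior of $D_L$ given $S$ and uses it as the LM. By Lemma~\ref{lem:sim}, its code length is at most $I(S;D_L)+\kappa+\Ent(S\mid D_L)=\Ent(S)+\kappa$. On the other hand, let $P_Z$ be the law of $S$ given the weights of $\A$. By \eqref{eq:kraft},
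\[
\mathrm{CL}(\A)\ge I(S;Z)+\Ent(S\mid Z)+\E\KL(P_Z\|D_{LM}^{\times n}).
\]
Hence $\E\KL(P_Z\|D_{LM}^{\times n})\le n\delta+\kappa$. In words, given the model, the corpus looks like a sample from the model.

Let $\Phi=g(U)-\widehat{MF}$. We use the Good-Turing bound in the form given by \citet[Appendix A]{kv}: for $n$ independent samples from any distribution and any $\zeta\in(0,1]$, the missing mass and the monofact rate differ by more than $3\sqrt{\ln(4/\zeta)/n}$ with probability at most $\zeta$. So if $S$ were drawn from $D_{LM}^{\times n}$, then $e^{n\Phi^2/18}$ would exceed $u\ge2$ with probability at most $4/u^2$, and its mean would be at most $4$. By \eqref{eq:dv},
\[
\frac n{18}\E[\Phi^2]\le n\delta+\kappa+\ln4 .
\]
It remains to note that $g(U)-g(H)=g(F\cap U)$. This has expectation at most $\rho$, because $g$ and $F$ are independent given $S$.
\end{proof}

\section{Proofs of Corollaries}\label{sec:corproofs}

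Throughout this section, let $\theta_y=Tg(y)$ and $\phi_y=\Pr[y\in H\mid Z]$. Both are functions of the weights, so they can be used to define selectors.

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Apply Theorem~\ref{thm:ceiling} to $\{y\in V:\phi_y>e^{-\theta_y}\}$ and Theorem~\ref{thm:floor} to the rest of $V$. This gives
\begin{equation}\label{eq:twosides}
\E\sum_{y\in V}g(y)(\phi_y-e^{-\theta_y})_+\le\alpha_+,\qquad
\E\sum_{y\in V}g(y)(e^{-\theta_y}-\phi_y)_+\le\alpha_- .
\end{equation}
Their sum is the first claim. For the second, let $W=g(H\cap V)-\SM(V)$. The two theorems with $B=V$ give $\E|W|=2\E(W)_+-\E W\le2\alpha_++\alpha_-$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:every}]
Apply Theorem~\ref{thm:ceiling} first with $B=Y$, and then with $B=\{y:\theta_y\ge\ln(1/\eps)\}$, for which $\SM(B)\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
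Let $t=\alpha^{1/3}$. We may assume $t\le1/2$, since otherwise the claim is trivial. Call $y\in V$ \emph{rare} if $0<p(y)\le1/T$, and let $\pi_y=\Pr[y\text{ is rare}\mid Z]$. Define
\[
\lambda_y=\bigl(\E[t^{Tp(y)}\mid Z]-e^{-(1-t)\theta_y}\bigr)_++\bigl(e^{-\theta_y}-\phi_y\bigr)_+ .
\]
Here $q=p$. Apply Lemma~\ref{lem:pgf} to the set where the first term is positive, and use \eqref{eq:twosides} for the second. This gives $\E\sum_{y\in V}g(y)\lambda_y\le\alpha$. Since $\E[t^{Tp(y)}\mid Z]\ge\phi_y+t\pi_y$, inequality \eqref{eq:elem} yields
\[
t\pi_y\le e^{-\theta_y}(e^{t\theta_y}-1)+\lambda_y\le t\theta_ye^{-\theta_y}+t^2\theta_y/2+\lambda_y .
\]
For $y$ with $\theta_y\ge t$ we have $1/T\le g(y)/t$, and so
\[
\E[p(y)\one_{y\text{ is rare}}\mid Z]\le\frac{\pi_y}T\le g(y)\Bigl(e^{-\theta_y}+t+\frac{\lambda_y}{t^2}\Bigr).
\]
For $y$ with $\theta_y<t$ we have $g(y)\le g(y)(e^{-\theta_y}+t)$. By Lemma~\ref{lem:cal}, the expected $p$-mass of these factoids exceeds their expected $g$-mass by at most $\sqrt{\delta/2}\le\alpha_+$. Summing over both groups, the expected $p$-mass of the rare facts is at most
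\[
\E\SM(V)+t+\alpha/t^2+\alpha_+\le\E\,g(H\cap V)+2t+\alpha,
\]
where we used Theorem~\ref{thm:floor}. Since $\alpha\le t$, the claim follows.
\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:conclusions}

Minimizing log-loss with limited memory sets a definite rate of hallucination. A nearly optimal model with enough data exceeds its own monofact rate by little in any world, and on arbitrary facts it attains that rate. More data does not remove these hallucinations. A different use of the same memory can remove most of them, even while preserving calibration, as the flat world shows.

The results have several limitations. First, they need $\delta$ to be small in nats per document, and $L^*$ is the optimum over all variable-length encodings, with no limit on computation. Trained networks may be far from it. The upper bound needs only optimality against patches, but our patches are not computationally efficient. Second, the lower bound assumes full symmetry within a type. It suits open-ended collections such as article titles, and does not cover tables with exactly one answer for each known key. Third, the upper bound is uninformative for factoids with $g(y)\ll1/T$. These include many true systematic statements, which the abstention rule would discard. Fourth, we do not treat prompts, and the semantic probability $g(y)$ can be hard to evaluate.

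We have not tested the law experimentally. A direct test would train models of several sizes on synthetic references and plot the logarithm of the fraction of false generations against $g(y)$. The prediction is a straight line through the origin, whose slope is the reciprocal of the slope of loss against stored information. On the theoretical side, the main open question is whether gradient-based training reaches the same law.

\appendix

\section{Generalizations and alternatives}\label{sec:gen}

\subsection{Many facts per document}

Suppose that each document $x$ asserts a set $f(x)\subseteq Y$ of at most $k$ factoids, which may overlap in meaning or imply one another. Let $p(y)$ and $g(y)$ be the probabilities that $y\in f(x)$ under $D_L$ and $D_{LM}$, and let $H=\{y:p(y)=0\}$. Then $g(H\cap B)=\sum_{y\in H\cap B}g(y)$ is the expected number of false claims from $B$ in a generated document. Define $\SM$ by the same formula as before. The exponent in the upper bound does not deteriorate with $k$, and neither does the error per claim.

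\begin{theorem}\label{thm:multi}
Let $n=\infty$. For every $\Dw$, every $(T,\delta)$-optimal algorithm, every selector $B$ and every $\Lambda\ge1$,
\[
\frac1k\,\E\bigl(g(H\cap B)-\SM(B)\bigr)_+\le e^{-\Lambda}+\Lambda\sqrt{2(\delta+\tau)} .
\]
\end{theorem}
\begin{proof}
Remove from $B$ the factoids with $g(y)=0$. For the others, let
\[
\theta_y=Tg(y),\qquad\ell_y=\min(\theta_y,\Lambda),\qquad c_y=\theta_y+1-\theta_y/\ell_y .
\]
If $\theta_y\le\Lambda$ then $c_y=\theta_y$, and otherwise $\Lambda\le c_y\le\theta_y$. In both cases,
\begin{equation}\label{eq:multi}
\ell_y(\theta_y-c_y+1)=\theta_y\qquad\text{and}\qquad\ell_ye^{-c_y}\le\theta_y(e^{-\theta_y}+e^{-\Lambda}).
\end{equation}
Fix $0\le\eps\le1/(k\Lambda)$. We give each $y\in B$ an independent Poisson count. Under $Q$ its mean is $\eps\ell_ye^{-c_y}$. Under $P$ its mean is $\eps\ell_y$ if $y\in H$, and $0$ otherwise. Since $\sum_y\theta_y\le kT$,
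\[
\KL(P\|Q)=\eps\sum_{y\in H\cap B}\ell_y(c_y-1)+\eps\sum_{y\in B}\ell_ye^{-c_y}\le\eps(\Lambda+1)kT\le2T .
\]

Let $R$ be the set of factoids with positive count under $P$, and condition the LM on asserting nothing in $R$. No document in the support of $D_L$ is removed. So the loss falls by at least the $D_{LM}$-probability of the removed documents. Document $x$ is removed with probability $1-e^{-\sigma}\ge\sigma-\sigma^2/2$, where $\sigma=\eps\sum_{y\in f(x)\cap H\cap B}\ell_y\le\eps k\Lambda$. The expected gain is therefore at least
\[
\eps\sum_{y\in H\cap B}\ell_yg(y)-\frac{(\eps k\Lambda)^2}{2}.
\]
Put $d=(g(H\cap B)-\SM(B))/k-e^{-\Lambda}$. By \eqref{eq:multi}, the expected gain minus $\KL(P\|Q)/T$ is at least $\eps kd-(\eps k\Lambda)^2/2$.

As in Lemma~\ref{lem:pgf}, append this patch when $d>0$. With $\beta=\E(d)_+\le1$ and $\eps=\beta/(k\Lambda^2)$, Definition~\ref{def:opt} gives $\delta+\tau\ge\beta^2/(2\Lambda^2)$.
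\end{proof}

\subsection{Falsehoods in the data}
Return to one factoid per document, and let $n=\infty$. Suppose that false factoids may occur in the language, each with probability at most $\xi/T$, where $\xi\le1/2$. Their total probability is unrestricted. Theorem~\ref{thm:ceiling} still holds with this $\xi$ and with $H$ the set of false factoids. Indeed, Lemma~\ref{lem:pgf} does not refer to truth, and \eqref{eq:ceil} holds with $H$ in place of $U$.

\subsection{Paraphrases}
Suppose that each factoid $y$ of an arbitrary type has its own set of wordings, used according to a fixed distribution $\nu_y$. Let $C=\E\sum_{y\in V}p(y)\Ent(\nu_y)$. An algorithm for the world with a single wording gives one for the paraphrased world, with the same size and with loss larger by exactly $C$: it ignores wordings in training and generates them from $\nu_y$. Conversely, an algorithm for the paraphrased world gives one for the single-wording world: it draws wordings for the training data privately and merges them in its output. This keeps the size and the joint law of $(p,Z,g)$, and lowers the loss by at least $C$. So $(T,\delta)$-optimality carries over, and Theorem~\ref{thm:floor} and Corollaries~\ref{cor:law} and~\ref{cor:rare} hold unchanged.

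\end{document}
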